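# A Local–Global Principle for Finite Probabilistic Programs, with an Application to Computational Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Genco's logic of knowledge and justifications, an agent can come to trust that two black-box probabilistic programs are the same by deriving their identity in an equational theory of weighted lists. We determine which identities between programs this theory proves when the specification is finite and its probabilities are rational. The question reduces to whether two states of a Markov chain have the same law at some bounded, non-randomised stopping times. We prove that they do if, and only if, they reach the same cycles and their stopped laws can be made congruent modulo every integer. For such specifications, provable identity and trust in identity are therefore decidable. Both problems are NP-hard, even with a single cycle.

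**Keywords:** Computational trust, program identity, probabilistic rewriting, stopping times, local–global principle.

## 1 Introduction

Suppose that two services answer the same requests, and that both sometimes fail and start again. I know the probability of every step that they take, and I can calculate that they eventually give the same answers with the same probabilities. I trust the first one. Can I transfer my trust to the second by proving that they are the same program? However far I follow their computations, some runs are still unfinished. A finite proof has to match these runs too.

Genco [1] gives this question a precise form. In his logic, trust passes from one program to another along a trusted identity. Identities between black-box programs come from a theory $\Sigma_{\mathrm P\lambda=}$, which rewrites lists of weighted terms. An entry can be evaluated, two entries can be exchanged, and two entries with the same term can be merged. There is no general rule for splitting an entry. The theory is illustrated in [1] on programs without cycles, and its metatheory is left open.

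We ask which identities between programs the theory proves when cycles are present, and whether an agent can find this out. Throughout, the specification is finite, its probabilities are rational, and its programs are black boxes represented by variables, so that no $\beta$-reduction is involved.

The answer is arithmetical. Call two programs *joinable* if their computation trees can be cut off, after boundedly many steps, so as to leave the same distribution. Provable identity is the transitive closure of this relation. Joinability can fail because only one of the programs reaches some cycle, and it can fail because of a congruence. Our main theorem says that there is no other obstacle.

The equations involved are exponential, have several bases, and have an unbounded number of terms. The proof exploits this last feature. A cycle that feeds another cycle supplies arbitrarily many terms, and we show by additive combinatorics that these can absorb any sufficiently divisible error.

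A decision procedure follows, since both joinability and its failure have finite witnesses. We prove NP-hardness, but give no upper bound on the complexity.

**Structure of the Article.** Section 2 presents the theory, joinability and joinability modulo an integer. Section 3 illustrates the two obstacles. Section 4 proves that they are the only ones. Section 5 discusses related work and then draws the consequences for provability and trust. The three longest proofs are in Appendix A.

## 2 An Equational Theory of Black-Box Programs

### 2.1 The Specifications

**Definition 1** (Specification). Let $V$ be a finite set of variables, called *programs*. A *specification* $\Sigma$ is a finite set of formulae $x\mapsto_p y$, with $x,y\in V$ and $p$ a positive rational. For each $x$, the probabilities of the formulae $x\mapsto_p y$ add up to $1$, unless there are no such formulae. In that case $x$ is an *output*.

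We regard $\Sigma$ as a directed graph, possibly with parallel edges, and as a Markov chain. The *weight* $\mathrm{wt}(\pi)$ of a path $\pi$ is the product of its probabilities. A *cycle* is a non-empty closed path that repeats no program except its starting point. A *component* is a strongly connected component, and it is *closed* if no edge leaves it.

A component is a *circuit* if its internal edges form a single cycle. Any other component containing a cycle is *branching*. Every cycle of a branching component has an *exit*: an edge inside the component that starts on the cycle and does not belong to it.

### 2.2 The Theory

A *token* is a pair $(w,x)$ of a positive rational and a program. We write $[x]$ for the list $((1,x))$. Lists of tokens are rewritten by three kinds of step.

- *Firing* replaces $(w,x)$, where $x$ is not an output, by the tokens $(wp,y)$ for all the formulae $x\mapsto_p y$ in $\Sigma$.
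- *Exchange* swaps two adjacent tokens.
- *Merging* replaces adjacent tokens $(w,x),(w',x)$ by $(w+w',x)$.

The theory $\Sigma_{\mathrm P\lambda=}$ of [1, Section 5.2] consists of the identities $L\doteq L'$ such that $L$ is obtained from some $[x]$ in zero or more steps and $L'$ is obtained from $L$ in one step. Distinct lists are encoded by distinct compound $\lambda$-terms. The identity of two programs $s$ and $u$ is expressed by $[s]\doteq[u]$.

### 2.3 The Modular Test

**Definition 2** (Joinability). An *unfolding* of a list is a list obtained from it by finitely many firings. The *mass* $\mu_L(y)$ is the total weight of the tokens of $L$ at $y$. Programs $s$ and $u$ are *joinable*, written $s\downarrow u$, if there are unfoldings $L$ of $[s]$ and $M$ of $[u]$ with $\mu_L=\mu_M$.

The tokens of an unfolding of $[s]$ are the leaves of a finite tree of paths from $s$, and we identify them with these paths. The vectors $\mu_L$ are thus the laws of the chain at bounded stopping times that depend only on the path followed. We will often use the following fact:

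$$\text{every infinite path from } s \text{ has exactly one initial segment that is a token of } L. \tag{1}$$

Now fix $s$ and $u$, and discard the programs that neither of them reaches. For a program $y$, let $R_y$ be the subring of $\mathbb Q$ generated by the weights of the cycles from which $y$ can be reached. It has the form $\mathbb Z[1/B]$ for some integer $B\ge1$. If $x$ reaches $y$, then $R_x\subseteq R_y$.

Let $D$ be the product of the denominators of all the edges. A path decomposes into cycles and a path without repetitions. Hence

$$\text{every path ending at } y \text{ has its weight in } D^{-1}R_y. \tag{2}$$

**Definition 3** (Joinability modulo $n$). A *pair* consists of an unfolding $L$ of $[s]$ and an unfolding $M$ of $[u]$. Its *discrepancy* is $\Delta=\mu_L-\mu_M$. The pair is *$n$-close* if $\Delta(y)\in nR_y$ for all $y$. The programs $s$ and $u$ are *joinable modulo $n$* if an $n$-close pair exists.

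We say that $s$ and $u$ *pass the modular test* if they reach the same cycles and are joinable modulo every integer $n\geq1$. The pair may depend on $n$.

## 3 Obstacles to Joinability and Failure of Transitivity

In the following examples, every program yields the output $o$ with probability $1$. The first adapts an observation of Díaz-Caro and Martínez [2, Section 3].

**Example 1.** Consider
$$x\mapsto_{1/2}x,\qquad x\mapsto_{1/2}o,\qquad s\mapsto_{3/4}x,\qquad s\mapsto_{1/4}o .$$
Here $R_x=\mathbb Z[1/2]$. An unfolding of $[x]$ has mass $2^{-k}$ at $x$, whereas an unfolding of $[s]$ has mass $0$ or $3\cdot2^{-k}$ there. So $s$ and $x$ are not joinable modulo $3$.

**Example 2.** Add two programs that neither $s$ nor $x$ ever calls:
$$z\mapsto_{1/2}x,\qquad z\mapsto_{1/4}y,\qquad z\mapsto_{1/4}o,\qquad y\mapsto_1x .$$
Firing $z$ and then $y$ shows that $z\downarrow s$. If we also fire the token $(1/2,x)$, both $x$ and $o$ have mass $1/2$, so $z\downarrow x$. Joinability is therefore not transitive.

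**Example 3.** Let $x\mapsto_{1/2}o$, and let $x\mapsto_{1/4}y_i$ and $y_i\mapsto_1x$ for $i=1,2$. Unfold $[x]$ into $2^k$ tokens $(4^{-k},x)$ and tokens at $o$. Unfolding $j\le2^k$ of the former for two more steps leaves mass $(2^{k+1}-j)/(2\cdot4^k)$ at $x$. For large $k$, the numerator can be made divisible by any given $n$. Thus $x$ and $o$ are joinable modulo every integer, although only $x$ reaches a cycle.

Neither half of the modular test, then, implies the other.

## 4 Soundness and Completeness

We prove that two programs of a specification are joinable if, and only if, they pass the modular test.

### 4.1 The Soundness of the Test

The test is sound in the sense that it never rejects joinable programs.

**Theorem 1** (Soundness). *If $s\downarrow u$, then $s$ and $u$ pass the modular test.*

*Proof.* A pair with $\Delta=0$ is $n$-close for every $n$. Suppose that $s$ reaches a cycle $\gamma$. Apply (1) to a path that goes to $\gamma$ and circles it forever. Then $L$ has a token at a program that reaches $\gamma$. Since $\mu_L=\mu_M$, so does $M$, and hence $u$ reaches $\gamma$. The other direction is symmetric. ∎

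### 4.2 The Completeness of the Test

We will cancel the discrepancy one component at a time. This requires three arithmetical lemmas, of which the first is standard and the second elementary. We write $v_\ell$ for the $\ell$-adic valuation. A prime *occurs* in a non-zero rational if it divides its numerator or its denominator.

**Lemma 1** (Powers). *Let $\Pi$ be a finite set of primes, none of which occurs in the positive rational $w\ne1$. After replacing $w$ by a suitable positive power, we have $v_\ell(w-1)\ge2$ for all $\ell\in\Pi$. Put then $N=\prod_{\ell\in\Pi}\ell^{v_\ell(w-1)}$. Modulo any multiple $N'$ of $N$ whose prime factors are in $\Pi$, the powers of $w$ are exactly the residues congruent to $1$ modulo $N$.*

*Proof.* The first claim follows from Euler's theorem. We then have $v_\ell(w^t-1)=v_\ell(w-1)+v_\ell(t)$. So $w$ has order $N'/N$ modulo $N'$, which is the number of the residues in question. ∎

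**Lemma 2** (One base). *Let $q\in(0,1)$ and $a_1,\dots,a_r$ be rationals. If for every $n$ there are integers $k_i$ with $\sum_i a_iq^{k_i}\in n\mathbb Z[q]$, then there are integers $k_i$ with $\sum_i a_iq^{k_i}=0$.*

*Proof.* We may assume that the $a_i$ are integers. Write $q=q_1/q_2$ in lowest terms and take $n=q_2^m-q_1^m$. This number is prime to $q_1q_2$, and $q^m\equiv1\pmod n$. Choose exponents $k_i$ for this $n$.

Their residues leave a gap of length at least $m/r$ on the circle $\mathbb Z/m\mathbb Z$. Adding a common constant and reducing modulo $m$ preserves the congruence, so we may assume $0\le k_i\le m'$, where $m'=m-\lceil m/r\rceil$. The integer $q_2^{m'}\sum_i a_iq^{k_i}$ is divisible by $n\ge q_2^{m-1}$, and its absolute value is at most $q_2^{m'}\sum_i|a_i|$. For large $m$ it is zero. ∎

**Lemma 3** (Two bases). *For all rationals $p,q\in(0,1)$ there is a rational $g\neq0$ such that every element of $g\,\mathbb Z[q,q^{-1}]$ has the form*
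$$\sum_{i=0}^{I}p^i\,(q^{k_i}-q^{l_i}),\qquad I\ge0,\quad k_i,l_i\in\mathbb Z .$$

*Proof.* The difficulty is that each power of $p$ is available only once. We use two thirds of the indices $i$ to obtain a Bohr set, and the remaining third to move the target into that set. See Appendix A. ∎

Let us set up the induction step. A pair is *balanced on* a set of programs if its discrepancy vanishes there. Until Theorem 2, we assume the following.

- The programs $s$ and $u$ reach the same cycles. Since the programs reached by neither have been discarded, both reach every cycle.
- $U$ is a set of programs and $C$ is a component disjoint from it. Both $U$ and $U\cup C$ are closed under predecessors.
- For every $n$ there is an $n$-close pair balanced on $U$.

We say that $C$ *can be balanced* if there is an $n_0$ such that every $n_0$-close pair balanced on $U$ can be turned, by firings in $U\cup C$, into a pair balanced on $U\cup C$.

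Suppose that $C$ is closed, and let $h(x)$ be the probability of reaching $C$ from $x$. Firings preserve $\sum_x\Delta(x)h(x)$. For a pair balanced on $U$, this gives $\sum_{y\in C}\Delta(y)=h(s)-h(u)$. By the third assumption, this number lies in $nR_y$ for every $n$, where $y\in C$, and so it is zero. Hence

$$\text{if } C \text{ is closed, every pair balanced on } U \text{ satisfies } \textstyle\sum_{y\in C}\Delta(y)=0. \tag{3}$$

Suppose next that $C$ contains a cycle. A prime $\ell$ is *negative*, *neutral* or *positive* for $C$ according to the sign of the least value of $v_\ell(\mathrm{wt}(\gamma))$ over the cycles $\gamma$ of $C$. If $\ell$ is not negative, the weight of any path inside $C$ has valuation at least $-v_\ell(D)$. If $\ell$ is positive, this valuation tends to infinity with the length of the path.

A *round at $X$* fires once, in both lists, every token located at a non-output program of $X$. Any sequence of rounds replaces $\Delta(z)$ by $\sum_y\Delta(y)c(y,z)$, where $c(y,z)$ is a sum of weights of paths from $y$ to $z$. In particular, rounds preserve balance on $U$. Write $\Delta_C$ for the restriction of $\Delta$ to $C$, and $v_\ell(\Delta_C)$ for the least valuation of its entries. For a pair balanced on $U$ and a prime $\ell$ that is not negative for $C$, we obtain:

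$$\text{no sequence of rounds lowers } v_\ell(\Delta_C) \text{ by more than } v_\ell(D). \tag{4}$$

The next lemma provides tokens whose valuations are small enough to correct the discrepancy.

**Lemma 4** (Steering lemma). *Suppose that $C$ contains a cycle. Let $x\in C$, let $T$ be a finite set of primes neutral for $C$, and let $\kappa$ be an integer. There is an $n_0$ with the following property. Start from an $n_0$-close pair balanced on $U$. After any sufficiently large number of rounds at $(U\cup C)\setminus\{x\}$, each of the two lists contains, for each $\ell\in T$, a token $(w,x)$ with*
$$v_\ell(w)+\kappa\le v_\ell(\Delta_C).$$

*Proof.* Take any token and continue it along a path that meets $x$ only at its end. After enough rounds the result is a token at $x$, and later rounds leave it there. We fix $\ell\in T$ and treat $L$. The argument for $M$ is the same.

Suppose that $\ell$ is not invertible in $R_x$. Fix an infinite path from $s$ that ends by circling a cycle of $C$ of valuation $0$. Its initial segments have bounded valuations, and by (1) one of them is a token. Continuing this token along a shortest path to $x$ gives a token whose valuation is bounded independently of the pair. By (4), we always have $v_\ell(\Delta_C)\ge v_\ell(n_0)-v_\ell(D)$. It suffices to make $v_\ell(n_0)$ large.

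Suppose that $\ell$ is invertible in $R_x$. Then some cycle $\gamma$ of negative valuation reaches $x$, and $\gamma$ lies in $U$ because $\ell$ is neutral for $C$. Apply (1) to a path that ends by circling $\gamma$. Continuing the resulting token far along this path, and then to $x$, gives arbitrarily small valuations. By (4), $v_\ell(\Delta_C)$ stays bounded below. ∎

**Lemma 5** (Circuits). *If $C$ is a circuit, then $C$ can be balanced.*

*Proof.* Apart from the closed case, we use Lemma 2 when no other cycle reaches $C$, and Lemma 3 when one does. See Appendix A. ∎

**Lemma 6** (Branching components). *If $C$ is branching, then $C$ can be balanced.*

*Proof.* We set aside equal reserves in the two lists, make the discrepancy small, and cancel it with the reserves. See Appendix A. ∎

**Theorem 2** (Completeness). *If two programs $s$ and $u$ of a specification pass the modular test, then $s\downarrow u$.*

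*Proof.* We add the components to $U$ in topological order, and maintain the claim that for every $n$ there is an $n$-close pair balanced on $U$. For $U=\emptyset$ this is the hypothesis. Once all components have been added, it gives $s\downarrow u$.

Let $C$ be the next component. If it contains a cycle, it can be balanced by Lemmas 5 and 6. If it is an output, it is already balanced by (3). Otherwise it is a single program without a loop, and one round at $C$ balances it. Let $n_0$ be the corresponding modulus.

It remains to control the later programs. For $z\notin U\cup C$, let $h_z(x)$ be the probability that $z$ is the first program outside $U\cup C$ visited by the chain started at $x$. Firings in $U\cup C$ preserve $\sum_x\Delta(x)h_z(x)$. So, however $C$ is balanced, the new discrepancy at $z$ is
$$\Delta(z)+\sum_{y\in C}\Delta(y)h_z(y).$$
The numbers $h_z(y)$ are fixed rationals, and they vanish unless $y$ reaches $z$. Let $n_1$ be a common denominator for all of them. If we start from an $nn_0n_1$-close pair balanced on $U$, we obtain an $n$-close pair balanced on $U\cup C$. ∎

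## 5 Program Identity and Computational Trust

### 5.1 Related work: rewriting, stopping and congruences

The closest rewriting system is that of Díaz-Caro and Martínez [2], who use the same lists with an additional splitting rule. They observe that a factor of $3$ can prevent a diagram from being closed by evaluation steps, modulo equivalence of distributions at the end. They therefore study a notion of confluence in which splitting is always available. Genco's theory lacks that rule, and Theorem 2 accounts for all the resulting obstacles between programs of a finite rational specification.

Cox and Obłój [3] study the laws of the simple symmetric random walk at non-randomised stopping times. They show that uniformly integrable stopping yields a fractal set, which they describe by digit expansions. We also use digits in Lemma 6, but our stopping times are bounded and our chain is an arbitrary finite rational one. The relation between fired weights and masses used in that lemma is the usual conservation equation for stopping rules; see Lovász and Winkler [4]. When the time of observation may not depend on the run, exact questions about finite Markov chains can be as hard as the Skolem and Positivity problems [5, 6].

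Theorem 2 has the shape of Skolem's conjectured local–global principle for exponential equations. Bartolome, Bilu and Luca [7] prove that principle for power sums whose bases generate a group of rank one. Bilu et al. [8] use it, as a hypothesis, in an algorithm that searches for a solution or a modular obstruction. We follow this algorithmic pattern, without assuming any conjecture.

Lemma 3 recalls Birch's theorem [9]: for coprime integers $p,q>1$, every large integer is a sum of distinct numbers $p^iq^k$. There, a given $i$ may be used with many values of $k$. The strategy of dividing the summands into some that produce a Bohr set and others that are dense in a subgroup of a torus is due to Bergelson and Simmons [10]. To carry it out here, we need a density estimate that uses each $i$ only once and allows rational bases with common prime factors.

We know of no earlier characterisation of joinability, or decision procedure for it.

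### 5.2 Deciding identity and trust

We use the calculus of [1] with its trust operator $\mathrm T_a^t$. The set $\mathrm T_a\Sigma_{\mathrm P\lambda=}$ says that agent $a$ trusts each identity of the theory. We read the renaming of bound variables in the substitutions of [1] as ordinary $\alpha$-conversion, so that it also acts under modal operators.

**Lemma 7.** *For distinct programs $s$ and $u$ of a specification $\Sigma$, the following are equivalent:*

1. $\Sigma_{\mathrm P\lambda=}\vdash[s]\doteq[u]$;
2. $\mathrm T_a\Sigma_{\mathrm P\lambda=}\vdash\mathrm T_a^{[u]}\,[s]\doteq[u]$;
3. *there are programs $s=s_0\downarrow s_1\downarrow\dots\downarrow s_k=u$ in $V$.*

*Proof.* Let $\sim$ be the equivalence relation on lists generated by the identities of the theory. We show that each item is equivalent to $[s]\sim[u]$.

Suppose that $[s]\sim[u]$. Item 1 follows by symmetry and transitivity. For item 2, trust elimination and factivity of knowledge turn each hypothesis into a justified identity. The rules for replacing identicals under a justification give $j:[s]\doteq[s]$ from the first identity of the chain. Following the chain, they then give $j:[s]\doteq[u]$. Necessitation, which admits trust formulae as hypotheses, and trust introduction complete the derivation.

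Conversely, take a derivation for item 1 or 2 and erase all knowledge, justification and trust operators. The substitutions of the calculus do not enter compound terms, so we may read these terms as constants. Every rule becomes valid in classical first-order logic with identity. Thus $[s]\doteq[u]$ follows classically from a set of identities between constants, and $[s]\sim[u]$.

Finally, each identity of the theory relates two reducts of one list $[x]$, and all reducts of $[x]$ are equivalent to it. So $[s]\sim[u]$ exactly when $s$ and $u$ are linked by a chain of programs in which neighbours have a common reduct. Having a common reduct is the same as being joinable. Indeed, two lists with the same masses can be sorted and merged into the same list. In the other direction, firing a merged token can be imitated by firing its constituents, so every reduct has the masses of an unfolding. ∎

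By this lemma, $[s]\doteq[x]$ is not provable in Example 1, but is provable in Example 2. An agent can thus come to trust that two programs are the same by trusting the specification of further programs that neither of them calls.

**Lemma 8.** *Given a specification, programs $s,u$ and an integer $n\ge1$, it is decidable whether $s$ and $u$ are joinable modulo $n$.*

*Proof.* Consider a node at a program $z$ in the tree of an unfolding. Its subtree defines an unfolding of $[z]$, whose mass vector lies in $\prod_yD^{-1}R_y$ by (2). The *type* of the node consists of $z$ and the class of this vector modulo $\prod_y nDR_y$. There are at most $|V|(nD^2)^{|V|}$ types.

If two nodes on a branch have the same type, replace the larger subtree by the smaller. The mass at $y$ is unchanged unless $z$ reaches $y$. In that case it changes by an element of $D^{-1}R_z\cdot nDR_y\subseteq nR_y$. It therefore suffices to inspect the finitely many pairs of trees of height at most $|V|(nD^2)^{|V|}$. ∎

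**Theorem 3** (Decidability). *For finite specifications with rational probabilities, joinability and the two derivability statements of Lemma 7 are decidable. In particular, it is decidable whether two states of a finite rational Markov chain admit bounded stopping times of the natural filtration at which their laws coincide.*

*Proof.* If $s$ and $u$ reach different cycles, they are not joinable. Otherwise, search in parallel for a pair with $\Delta=0$ and, by Lemma 8, for an $n$ modulo which they are not joinable. By Theorems 1 and 2, exactly one search succeeds. For derivability, compute $\downarrow$ on the finite set $V$ and apply Lemma 7. ∎

**Theorem 4** (Hardness). *With probabilities written in binary, joinability and the two derivability problems are NP-hard. This holds even if the specification has only one cycle and all its programs yield the same output with probability $1$.*

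*Proof.* We reduce from Subset Sum. Take positive integers $\alpha_1,\dots,\alpha_r$ with sum $\sigma$, and a target $0<t<\sigma$. Put $b=\sigma+1$ and $\beta=t+(\sigma-t)b$. Specify
$$x\mapsto_{1/b}x,\qquad x_i\mapsto_1x,\qquad s\mapsto_{\alpha_i/b^2}x_i,\qquad u\mapsto_{\beta/b^2}x,$$
and send the remaining probability of $x$, $s$ and $u$ to an output $o$.

The program $o$ reaches no cycle, so it is joinable only with itself. Since rounds preserve equality of masses, we need only compare unfoldings supported on $\{x,o\}$. Their masses at $x$ are:

- $b^{-2}\sum_i\alpha_ib^{-k_i}$ for $s$;
- $b^{-2}\beta b^{-k}$ for $u$;
- $b^{-k}$ for $x$ and each $x_i$.

Here all the exponents $k_i,k\ge0$ are arbitrary. No carries occur in base $b$, so the digit sums are $\sigma$, $\sigma$ and $1$ respectively. Hence neither $s$ nor $u$ is joinable with a third program. Comparing digits, $s\downarrow u$ holds exactly when the $\alpha_i$ can be divided into two groups with sums $t$ and $\sigma-t$. Lemma 7 concludes the proof. ∎

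## Appendix A

### Proof of Lemma 3

For $J\subseteq\mathbb N$, let $E(J)$ be the set of finite sums $\sum_ip^i(q^{k_i}-q^{l_i})$ over distinct *positions* $i\in J$. This set contains $0$ and is invariant under multiplication by $-1$, $q$ and $q^{-1}$. For disjoint $J$ and $J'$ we have $E(J)+E(J')\subseteq E(J\cup J')$. We must find $g\ne0$ with $g\mathbb Z[q,q^{-1}]\subseteq E(\mathbb N)$.

If $p^i$ is a power of $q$ for some $i\ge1$, then every position divisible by $i$ can contribute any number $\pm(q-1)q^k$, and $g=q-1$ works. So assume that $p$ and $q$ are multiplicatively independent.

Write $q=q_1/q_2$ in lowest terms. Replacing $p$ by $pq^k$ does not change the sets $E(J)$. Taking $k$ large, we may assume that the denominator $b$ of $p$ is divisible by every prime factor of $q_2$ and is prime to $q_1$.

**Step 1: positive density.** We prove the following claim.

*There is an integer $B$ such that, for infinitely many $n$, some set $A\subseteq(Bb^n)^{-1}\mathbb Z\cap[-B,B]$ satisfies $|A|\ge b^n$ and $A-A\subseteq E(\mathbb N)$.*

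The *slope* of a prime $\ell\mid b$ is $v_\ell(q)/v_\ell(p)\ge0$. Group these primes into classes $\Pi_1,\dots,\Pi_h$ with slopes $\sigma_1>\dots>\sigma_h$. Choose integers $c_m\ge0$ and $d_m>0$ with $c_m=\sigma_md_m$ and $h\mid c_m$, and put
$$w_m=p^{c_m}q^{-d_m}\ne1.$$
The valuation of $w_m$ is zero at the primes of $\Pi_m$ and positive at those of earlier classes. After multiplying $(c_m,d_m)$ by a suitable integer, Lemma 1 applies to $w_m$ and $\Pi_m$, with a modulus $N_m\ge4$. Fix a positive multiple $r$ of $h$ with $r\ge6c_mN_m$ for all $m$.

We will use sums of terms
$$p^i(q^{k_i}-q^{-K}) \tag{5}$$
at distinct positions $i\ge0$, where $K$ is a large multiple of $d_h$ to be fixed below. The difference of any two such sums lies in $E(\mathbb N)$.

Let $\mathcal O$ be the ring of rationals with denominator prime to $b$. Given a multiple $n$ of $r$ and $X\in b^{-n}\mathbb Z$, we construct such a sum congruent to $X$ modulo $\mathcal O$. We subtract terms from $X$ in stages $j=n,n-r,\dots,r$. During stage $j$, write the remainder as $p^jY$. The stage begins with $Y\in\mathcal O$ and must end with $Y\in b^r\mathcal O$.

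Call a number *negligible* at $\ell$ if its valuation is at least $v_\ell(b^r)$. A stage has $h$ moves, and after move $m$ the number $Y$ will be negligible at $\Pi_1\cup\dots\cup\Pi_m$. We define the constants for the moves successively. Assume that, before move $m$, the valuations of $Y$ at the primes of $b$ have a lower bound independent of $X,n,j,K$. We can then fix:

- an integer $a_m\ge0$ with $a_m\equiv m\pmod h$, such that $Y/p^{a_m}\equiv0\pmod{N_m}$ always holds before move $m$;
- a multiple $N'_m$ of $N_m$, with prime factors in $\Pi_m$, such that $p^{a_m}N'_m$ is negligible at $\Pi_m$;
- a multiple $\tau_m\ge2N_m$ of the order of $w_m$ modulo $N'_m$, such that $p^{a_m}w_m^t$ is negligible at all earlier classes for $t\ge\tau_m$.

We drop the index $m$ and describe the move.

*Case $c>0$.* Choose $N$ distinct integers $t\in[\tau,4\tau)$ such that the positions $j+a+ct$ are still unused and
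$$\sum_tw^t\equiv Y/p^a\pmod{N'} .$$
Subtract from $Y$ the number
$$\sum_tp^{a+ct}(q^{-dt}-q^{-K})=p^a\sum_tw^t-q^{-K}\sum_tp^{a+ct}.$$

Such a choice exists. Positions used in move $m$ are congruent to $m$ modulo $h$, so only move $m$ of earlier stages can interfere. An interfering stage $j'$ satisfies $0<j'-j<3c\tau$. Hence at most $3c\tau N/r\le\tau/2$ values of $t$ are excluded.

First choose $N-2$ available values in $[\tau,2\tau)$. What remains is a congruence $w^t+w^{t'}\equiv y\pmod{N'}$ with $y\equiv2\pmod N$. On each of the intervals $[2\tau,3\tau)$ and $[3\tau,4\tau)$, the powers of $w$ run equally often through the residues congruent to $1$ modulo $N$. The map $x\mapsto y-x$ permutes these residues. So there are $\tau$ disjoint solutions $\{t,t'\}$, and at most $\tau/2$ of them are excluded.

*Case $c=0$.* Then $m=h$ and $w=q^{-d}$. By Lemma 1 there is a $t\in[K/d,K/d+\tau)$ with $w^t-w^{K/d}\equiv Y/p^a\pmod{N'}$. Subtract $p^a(q^{-dt}-q^{-K})$ from $Y$. This uses the position $j+a$, which no other move uses.

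Since $v_\ell(q^{-K})\ge0$ for all $\ell\mid b$, the lower bound needed for the next move does not depend on $K$. We can therefore choose $K$ last. Take it so large that $p^iq^{-K}$ is negligible at all primes of positive slope for $0\le i\le\max_m(a_m+4c_m\tau_m)$. In both cases, move $m$ then makes $Y$ negligible at $\Pi_m$ and keeps it negligible at the earlier classes.

After the last stage, the remainder lies in $\mathcal O$. The amount subtracted at stage $j$ is $p^j$ times an element of a fixed finite set of rationals. As $p<1$, the whole sum lies in $(Bb^n)^{-1}\mathbb Z\cap[-B,B]$ for a constant $B$. The $b^n$ numbers $X\in b^{-n}\mathbb Z\cap[0,1)$ are distinct modulo $\mathcal O$, so they give $b^n$ distinct sums of terms (5). This proves the claim.

**Step 2: a Bohr set.** Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ be the distance to $0$ in the maximum metric on $\mathbb T^d$. We use Bogolyubov's lemma [11, Chapter 4]:

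*For every $\alpha>0$ there are $d$ and $\varepsilon>0$ such that, if $W\subseteq\mathbb Z/N\mathbb Z$ has at least $\alpha N$ elements, then $W+W-W-W$ contains $\{x:\|x\xi/N\|<\varepsilon\}$ for some $\xi\in\mathbb Z^d$.*

It has the following consequence. Let $A,A'\subseteq\mathbb Z\cap[-H,H]$ have densities bounded below by a positive constant. Then $(A-A)+(A'-A')$ contains every integer $x$ with $|x|\le H$ and $\|x\theta\|<\varepsilon$, for some $\theta\in\mathbb R^d$, where $d$ and $\varepsilon$ depend only on that constant. To see this, work modulo $N=5H+1$. Some translate of $A'$ meets $A$ in a set $W$ of size at least $|A||A'|/N$, and we apply the lemma to $W$. A congruence modulo $N$ between elements of $[-H,H]$ and $[-4H,4H]$ is an equality.

Apply Step 1 to $p^3$. For infinitely many $n$, we obtain a set $A$ with
$$A-A\subseteq E(3\mathbb N),\qquad pA-pA\subseteq E(3\mathbb N+1).$$
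Both $A$ and $pA$ have density bounded below in $(Bb^{3n+1})^{-1}\mathbb Z\cap[-B,B]$.

For each $m\ge1$, take such an $n$ so large that $\delta_m=q^{-m}/(Bb^{3n+1})$ satisfies $\delta_m\mathbb Z\supseteq(bq_1)^{-m}\mathbb Z$. This is possible because the prime factors of $q_2$ divide $b$. Apply the consequence above, and multiply by $q^{-m}$. We obtain an additive homomorphism $\varphi_m:\mathbb Q\to\mathbb T^d$ such that
$$X\in\delta_m\mathbb Z,\quad|X|\le q^{-m},\quad\|\varphi_m(X)\|<\varepsilon\quad\Longrightarrow\quad X\in E(3\mathbb N)+E(3\mathbb N+1).$$
Here $d$ and $\varepsilon$ do not depend on $m$.

The ring $\Lambda=\mathbb Z[1/(bq_1)]$ contains $p$, $q$ and $q^{-1}$. Each of its elements satisfies the first two conditions for all large $m$. Since $\Lambda$ is countable, a subsequence of the $\varphi_m$ converges pointwise on $\Lambda$ to a homomorphism $\varphi$. Therefore
$$X\in\Lambda,\quad\|\varphi(X)\|<\varepsilon\quad\Longrightarrow\quad X\in E(3\mathbb N)+E(3\mathbb N+1). \tag{6}$$

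**Step 3: the remaining positions.** Let $J_j=\{i\ge j:i\equiv2\pmod3\}$. Let $G_j$ be the closure of $\varphi(E(J_j))$ in $\mathbb T^d$, and put $G=\bigcap_jG_j$. This is a closed subgroup. Indeed, it is symmetric and contains $0$, and any two of its elements can be approximated using disjoint sets of arbitrarily late positions.

Let $\psi:\mathbb T^d\to\mathbb T$ be a continuous character vanishing on $G$. By compactness, $\|\psi\|<1/(q_1+q_2)$ on $G_j$ for large $j$. Fix $i\in J_j$. For $k\in\mathbb Z$, represent $\psi\varphi(p^i(q-1)q^k)$ by a real number $x_k$ with $|x_k|<1/(q_1+q_2)$.

Then $q_2x_{k+1}-q_1x_k$ is an integer of absolute value less than $1$, so $x_k=q^kx_0$ for all $k$. Letting $k\to-\infty$ gives $x_0=0$. Thus $\psi\varphi$ vanishes on $p^i(q-1)\mathbb Z[q,q^{-1}]$.

The characters vanishing on $G$ form a finitely generated group, and their common kernel is $G$. So one sufficiently large $i$ works for all of them. With $g=p^i(q-1)$, we have $\varphi(X)\in G$ for every $X\in g\mathbb Z[q,q^{-1}]$. For such an $X$, choose $X'\in E(3\mathbb N+2)$ with $\|\varphi(X-X')\|<\varepsilon$. By (6), $X\in E(\mathbb N)$. ∎

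### Proof of Lemma 5

Let $q$ be the weight of the circuit, and fix $x\in C$. If $q=1$, then $C$ is closed. We move all its tokens to $x$ and conclude by (3).

Assume $q<1$. By successive firings, a token $(w,x)$ can be *sent round* the circuit $k$ times. This replaces it by $(wq^k,x)$ and by tokens outside $U\cup C$.

**Case 1: no cycle of $U$ reaches $C$.** After enough rounds at $(U\cup C)\setminus\{x\}$, every token that can reach $x$ is at $x$. There are finitely many paths from $s$ or from $u$ that meet $x$ only at their end. Let $a_1,\dots,a_r$ be their weights, with a minus sign for those from $u$. By (1), each of these paths accounts for exactly one token at $x$, and
$$\Delta(x)=\sum_ia_iq^{k_i},\qquad k_i\ge0 .$$

Here $R_x=\mathbb Z[q]$. If we start from an $nD$-close pair balanced on $U$, this sum lies in $n\mathbb Z[q]$ by (2). Such pairs exist for every $n$, so Lemma 2 gives integers $k'_i$ with $\sum_ia_iq^{k'_i}=0$.

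Now start from any pair balanced on $U$ and perform the rounds. Add a common constant to the $k'_i$ so that $k'_i\ge k_i$ for all $i$. Sending the $i$th token round $k'_i-k_i$ times balances $C$.

**Case 2: a cycle $\gamma$ of $U$ reaches $C$.** Its weight $p$ is less than $1$, since some edge leaves it. Take $g$ from Lemma 3. Let $T$ be the set of primes that occur in $g$ or in an edge weight, but not in $q$. They are neutral for $C$. By Lemma 1 there is a $\kappa$ such that the non-negative powers of $q$ approximate every element of $\prod_{\ell\in T}(1+\ell^\kappa\mathbb Z_\ell)$.

Apply Lemma 4 with these $T$ and $\kappa$, obtaining tokens $(w_\ell,x)$ in $L$. If we use at least $|C|$ rounds, then $\Delta$ vanishes on $(U\cup C)\setminus\{x\}$. By (1), after enough rounds $L$ also contains a token $(w,z)$ with $z$ on $\gamma$. We distinguish one such token. Fix a path $\eta$ from $z$ that meets $x$ only at its end, and put $c=w\cdot\mathrm{wt}(\eta)$.

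For each $\ell\in T$ in turn, send the token $(w_\ell,x)$ round $t$ times. This adds $w_\ell(q^t-1)$ to $\Delta(x)$, and does not change the valuations of that token at $T$. Since $v_\ell(\Delta(x)/w_\ell)\ge\kappa$, we can choose $t$ so that the added amount is arbitrarily close to $-\Delta(x)$ at $\ell$, and to $0$ at the other primes of $T$. In this way we achieve $v_\ell(\Delta(x))\ge v_\ell(cg)$ for all $\ell\in T$.

At any other prime not occurring in $q$, the number $\Delta(x)$ is integral and $cg$ is a unit. Hence $\Delta(x)\in cg\mathbb Z[q,q^{-1}]$, and Lemma 3 gives
$$-\Delta(x)=c\sum_{i=0}^Ip^i(q^{k_i}-q^{l_i}).$$
Choose $K\ge0$ with all $K+k_i$ and $K+l_i$ non-negative, and proceed as follows in both lists.

1. Send every token now at $x$ round $K$ times.
2. Unfold every token now at $z$, all in the same way, so as to produce its continuations along the paths $\gamma^i\eta$ for $0\le i\le I$. This is possible because none of these paths is an initial segment of another.
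3. Send each continuation along $\gamma^i\eta$ round $K+l_i$ times, except that of the distinguished token, which is sent round $K+k_i$ times.

Since $\Delta(z)=0$, operations 2 and 3 would leave $\Delta$ unchanged if no exception were made. So the final discrepancy vanishes on $(U\cup C)\setminus\{x\}$, and at $x$ it equals
$$q^K\Delta(x)+c\sum_{i=0}^Ip^i(q^{K+k_i}-q^{K+l_i})=0.\qquad∎$$

### Proof of Lemma 6

Let $R$ be the ring generated by the weights $p_\gamma$ of the cycles $\gamma$ of $C$. Its invertible primes are those negative for $C$. Every cycle has an exit, so $p_\gamma<1$, and $R$ is dense in $\mathbb R$.

Let $P$ be the matrix of transition probabilities inside $C$. Given firings in $C$ in two lists, their *net flow* $e(y)$ is the total weight fired at $y$ in the first list minus that fired at $y$ in the second. These firings replace $\Delta_C$ by $\Delta_C-e(\mathrm{Id}-P)$.

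If $C$ is not closed, $\mathrm{Id}-P$ is invertible. If $C$ is closed, its rows span the vectors with sum zero. By (3), there is in both cases a fixed rational matrix $G$ such that, for every pair balanced on $U$, the net flow $e=\Delta_CG$ would cancel $\Delta_C$. We will realise such a flow.

**Step 1: small flows.** We prove the following claim.

*There are positive integers $B$ and $\rho$ with this property. Suppose that two lists each consist of $B$ copies of a token $(c,z)$, where $z\in C$. Then every vector $e$ with $e(y)\in c\rho R$ and $|e(y)|\le c\rho$ for all $y\in C$ is the net flow of some firings in $C$.*

For all $z,y\in C$ and every cycle $\gamma$ of $C$, choose a path $\alpha$ from $z$ to the start of an exit of $\gamma$, and a path $\beta$ that begins with this exit and ends at $y$. None of the paths $\alpha\gamma^i\beta$ is an initial segment of another. Their weights are $\rho_{zy\gamma}p_\gamma^i$, where $\rho_{zy\gamma}=\mathrm{wt}(\alpha\beta)$. Choose $\rho$ so that all the ratios $\rho/\rho_{zy\gamma}$ are integers.

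By partial fractions, $R=\sum_\gamma\mathbb Z[p_\gamma]$. Decompose $e(y)/(c\rho)$ accordingly, moving integers between the summands so that all but one lie in $[0,1)$. This gives
$$e(y)=\sum_\gamma c\rho_{zy\gamma}Y_{y\gamma},\qquad Y_{y\gamma}\in\mathbb Z[p_\gamma],$$
with $|Y_{y\gamma}|$ bounded independently of $c$ and $e$.

If $p\in(0,1)$ has denominator $b$, every $Y\in\mathbb Z[p]$ is a finite sum $\sum_id_ip^i$ with integer digits satisfying $0\le d_i<b$ for $i\ge1$ and $|d_0|\le|Y|+b/(1-p)$. Indeed, when the remainder lies in $b^{-i}\mathbb Z$ with $i\ge1$, we can choose $d_i$ to bring it into $b^{-(i-1)}\mathbb Z$. So all the $Y_{y\gamma}$ have expansions with digits bounded by a constant $B_0$.

Assign $B_0$ copies of $(c,z)$ to each pair $(y,\gamma)$; this determines $B$. Unfold these copies identically in both lists, so as to produce $B_0$ tokens $(c\rho_{zy\gamma}p_\gamma^i,y)$ for each relevant $i$. The net flow so far is zero. Now fire $d_i$ of these tokens in the first list if $d_i\ge0$, and $-d_i$ of them in the second list otherwise. This proves the claim.

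**Step 2: equal reserves.** Let $S$ be a finite set of primes containing all those that occur in an edge weight, in $\rho$ or in a non-zero entry of $G$, and at least one further prime. Let $T$ be the set of primes of $S$ that are neutral for $C$. The further prime shows that $T$ is not empty. Fix $x\in C$.

For $\ell\in T$, take a cycle $\gamma$ of $C$ of valuation $0$. Take a path $\alpha$ from $x$ to the start of an exit of $\gamma$, and a closed path $\beta$ that begins with this exit. The paths
$$\alpha\gamma^i\beta\gamma^{j-i},\qquad0\le i\le j,$$
are distinct and have the same length and weight. Given a large $m$, choose $j$ maximal so that this length is at most $m$, and complete the paths to length $m$ by an initial segment of $\gamma$. We obtain paths of length $m$ with a common end $z_\ell$ and a common weight $\omega_\ell$. Their number tends to infinity with $m$, while $v_\ell(\omega_\ell)\le\kappa_0$ for a constant $\kappa_0$.

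Apply Lemma 4 with a $\kappa$ such that, for all $\ell\in T$,
$$\kappa\ge\kappa_0+v_\ell(D)+v_\ell(\rho)-v_\ell(G), \tag{7}$$
where $v_\ell(G)$ is the least valuation of an entry of $G$. We obtain tokens $(w_\ell,x)$ in $L$ and $(w'_\ell,x)$ in $M$. Choose coprime positive integers $a_\ell,a'_\ell$ with $a_\ell w_\ell=a'_\ell w'_\ell$. The valuation of this common value at $\ell$ is $\max(v_\ell(w_\ell),v_\ell(w'_\ell))$.

Perform $m$ rounds at $C$. For large $m$, we can select for each $\ell\in T$:

- $B$ groups in $L$, each of $a_\ell$ tokens $(w_\ell\omega_\ell,z_\ell)$;
- $B$ groups in $M$, each of $a'_\ell$ tokens $(w'_\ell\omega_\ell,z_\ell)$.

We take all the groups disjoint. When its members are unfolded in the same way, each group acts as a single token $(c_\ell,z_\ell)$, with $c_\ell=a_\ell w_\ell\omega_\ell$. Only primes of $S$ occur in $c_\ell$. We set these groups aside. Their total contribution to $\Delta$ is zero.

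**Step 3: cancelling the discrepancy.** Perform $K$ rounds on the other tokens: at $C$ if $C$ is not closed, and at $C\setminus\{x\}$ if it is. These act on $\Delta$ as ordinary rounds do. Put $e=\Delta_CG$ for the resulting discrepancy.

As $K\to\infty$, the vector $e$ tends to $0$ over the reals. If $C$ is not closed, this holds because $P^K\to0$. If $C$ is closed, it holds because the chain reaches $x$ almost surely and the entries of $\Delta_C$ add up to zero.

We claim that, for large $K$, every $e(y)$ lies in the fractional ideal $\sum_{\ell\in T}c_\ell\rho R$. It suffices to check that
$$v_{\ell'}(e(y))\ge\min_{\ell\in T}v_{\ell'}(c_\ell\rho)$$
for every prime $\ell'$ that is not negative for $C$.

- If $\ell'\in T$, then Lemma 4, (4) and (7) give $v_{\ell'}(e(y))\ge v_{\ell'}(c_{\ell'}\rho)$.
- If $\ell'\notin S$, then $e(y)$ is integral at $\ell'$ and each $c_\ell\rho$ is a unit there.
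- If $\ell'\in S$ is positive, then $C$ is not closed. Otherwise, since probabilities add up to $1$, each program of $C$ would have an outgoing internal edge of valuation at most $0$, and these edges would contain a cycle. The rounds therefore multiply $\Delta_C$ by $P^K$, which tends to $0$ at $\ell'$.

This proves the claim. Fix a $K$ for which it holds and for which $|e(y)|<\min_\ell c_\ell\rho$ for all $y$. Write $e(y)=\sum_{\ell\in T}e_\ell(y)$ with $e_\ell(y)\in c_\ell\rho R$.

The intersection of the groups $c_\ell\rho R$ is a non-zero $R$-module, so it is dense in $\mathbb R$. By moving its elements between the summands, we can make all but one of them arbitrarily small. In particular, we can ensure that $|e_\ell(y)|\le c_\ell\rho$ for all $\ell$ and $y$.

By Step 1, the groups reserved for $\ell$ realise the net flow $e_\ell$. Together they realise $e$, which cancels $\Delta_C$. Firings in $C$ do not affect $U$, so the resulting pair is balanced on $U\cup C$. ∎
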